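# A Short Proof of a Corrected Bounded Real Lemma for Nonlinear Discrete-Time Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic bounded real lemma of Lin, Zhang, Zhang and Chen (arXiv:1710.09752, Theorem 3.1) is false as stated. A continuous planar system satisfies its hypotheses and is internally stable with the required gain, but has no convex Lyapunov function. We give a short proof of a corrected lemma with the same constants. Their convexity hypothesis is replaced by convexity of the undisturbed output energy, their other two hypotheses are kept, and the Lyapunov function is required to have a quadratic upper bound. We also show that their convexity hypothesis suffices under an extra contraction condition and a strengthened gain hypothesis.

**Key words:** $H_\infty$ control, bounded real lemma, convex Lyapunov function, dissipation inequality.

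## 1. Introduction

The $H_\infty$ problem was posed by Zames [1] and given its state-space solution in [2]. A basic tool in its study is the bounded real lemma, which converts a bound on the input-output gain into an inequality on the state space. For nonlinear systems this conversion rests on the dissipation inequalities of Willems [3]. For linear Itô systems it was carried out by Hinrichsen and Pritchard [4].

In discrete time, deterministic nonlinear systems were treated in [5], linear stochastic systems in [6], and nonlinear stochastic systems by Berman and Shaked [7]. Lin, Zhang, Zhang and Chen [8] considered
$$
x_{k+1}=f(x_k,\omega_k)+g(x_k,\omega_k)v_k,\qquad 
z_k=\begin{bmatrix} m(x_k)\\ m_1(x_k)v_k\end{bmatrix},\qquad x_0\in\mathbb R^n. \tag{1}
$$
Here the coefficients are Borel measurable, $f(0,\cdot)=0$, $m(0)=0$, and the $\mathbb R^d$-valued noises $\omega_k$ are independent and identically distributed. Their idea is that a convex Lyapunov function splits the dissipation inequality into one inequality for the drift and one for the disturbance. Their main result [8, Theorem 3.1] asserts that, under three assumptions $(A_1)$, $(A_2')$ and $(A_3)$, these inequalities have a convex solution exactly when (1) is internally stable with gain at most $\gamma$. A sufficient condition for the gain bound of time-varying systems was later given in [9].

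Two obstacles prevent a proof of [8, Theorem 3.1] as printed.

- Necessity relies on [8, Lemma 3.3], which derives the convexity of the undisturbed output energy $\bar V$ from $(A_1)$. However, $(A_1)$ controls only the first two terms of the series defining $\bar V$. Example 4.1 disproves both that lemma and the theorem.
- Sufficiency relies on a bound $V(x)\le c|x|^2$, which appears in [8, Proposition 3.2] but not in the theorem. Example 4.2 shows that internal stability does not follow without it.

We therefore do not prove the printed statement. Theorem 3.1 below assumes the convexity of $\bar V$ in place of $(A_1)$, restores the quadratic bound, and changes nothing else. Theorem 3.2 keeps $(A_1)$, at the price of a contraction condition and a possibly larger constant in $(A_2')$.

The argument in [8] passes through six lemmas and two propositions. Ours consists of one telescoping sum and two pointwise estimates. The convex splitting and the candidate function $p_0\bar V$ are taken from [8], and the telescoping is the usual dissipativity argument [3], [7]. The savings come from three observations. One sum with an arbitrary initial state gives both kinds of stability. The converse Lyapunov lemma of [8] reduces to an index shift. Finally, the impulse-response argument of [8, Lemma 3.5] is unnecessary, because rescaling the disturbance in $(A_2')$ already gives the required inequality.

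Section 2 introduces $\bar V$. Section 3 proves the bounded real lemma, and Section 4 gives the counterexamples. All references to [8] concern its arXiv version.

*Notation.* $\mathbb R^+$: the interval $[0,\infty)$; $|\cdot|$: the Euclidean norm; $\mathscr F_k$: the $\sigma$-field generated by $\omega_0,\dots,\omega_{k-1}$; $l^2$: the sequences $v=\{v_k\}$ with $v_k$ measurable for $\mathscr F_k$ and $\|v\|^2=\sum_{k\ge0}\mathbb E|v_k|^2<\infty$; $\beta'$: the number $\beta/(\beta-1)$ for $\beta>1$, so that $1/\beta+1/\beta'=1$.

## 2. Preliminaries

The only external result we need is Tonelli's theorem, in the following form.

**Lemma 2.1.** *If $\xi$ and $\eta$ are independent random vectors and $F\ge0$ is Borel measurable, then*
$$
\mathbb E F(\xi,\eta)=\mathbb E\big[\,\mathbb E F(y,\eta)\big|_{y=\xi}\big].
$$

For Borel $\varphi\ge 0$, put $P\varphi(x)=\mathbb E\,\varphi(f(x,\omega_0))$. Define
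$$
h=|m|^2,\qquad \bar V=\sum_{k\ge0}P^kh .
$$
By Lemma 2.1, $P^kh(x)=\mathbb E|z_k|^2$ when $x_0=x$ and $v=0$. Thus $\bar V(x)$ is the output energy of the undisturbed system started at $x$. Shifting the summation index gives
$$
\bar V=h+P\bar V. \tag{2}
$$

## 3. A corrected version of the bounded real lemma

We use the stability notions of [8].

**Definition 3.1.** System (1) is *internally stable* if $\bar V(x)\le c|x|^2$ for some $c>0$ and all $x$. We write $\|\mathcal L\|\le\gamma$ if $\|z\|\le\gamma\|v\|$ for $x_0=0$ and every $v\in l^2$.

Fix $\gamma>0$. For $V:\mathbb R^n\to\mathbb R^+$ and $\beta>1$, consider the following inequalities, required for all vectors $x$ and $v$:
$$
\frac1\beta\,\mathbb E V(\beta f(x,\omega_0))+h(x)\le V(x), \tag{3}
$$
$$
\frac1{\beta'}\,\mathbb E V(\beta' g(x,\omega_0)v)+|m_1(x)v|^2\le\gamma^2|v|^2. \tag{4}
$$
They are (24) and (25) of [8]. The requirement $V(0)=0$ made there is the case $v=0$ of (4).

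**Proposition 3.1.** *If a convex $V:\mathbb R^n\to\mathbb R^+$ satisfies (3) and (4), then*
$$
\|z\|^2\le V(x_0)+\gamma^2\|v\|^2\qquad\text{for all } x_0\in\mathbb R^n,\ v\in l^2. \tag{5}
$$

*Proof.* Convexity gives $V(f+gv)\le V(\beta f)/\beta+V(\beta'gv)/\beta'$. Adding (3) and (4) therefore yields
$$
\mathbb E V\big(f(x,\omega_0)+g(x,\omega_0)v\big)+h(x)+|m_1(x)v|^2\le V(x)+\gamma^2|v|^2 .
$$
Since $(x_k,v_k)$ is independent of $\omega_k$, Lemma 2.1 gives
$$
\mathbb E V(x_{k+1})+\mathbb E|z_k|^2\le\mathbb E V(x_k)+\gamma^2\mathbb E|v_k|^2 .
$$
All terms are finite, by induction on $k$. Sum over $k$ and use $V\ge0$. ∎

For the converse, we recall the assumptions of [8].

**$(A_1)$** The functions $h$ and $h(f(\cdot,w))$, $w\in\mathbb R^d$, are convex.

**$(A_3)$** If (1) is internally stable, there are continuous $C_1,C_2:\mathbb R^+\to\mathbb R^+$ with $C_1(1)<1$ such that, for all $x$ and $\beta$,
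$$
C_2(\beta)\bar V(x)\le\mathbb E\bar V(\beta f(x,\omega_0))\le C_1(\beta)\bar V(x). \tag{6}
$$

By continuity, there is $\beta_0>1$ with $C_1(\beta_0)<\beta_0$. Fix any such $\beta_0$ and set
$$
a=\frac{C_1(\beta_0)}{\beta_0}<1,\qquad b=C_2(1),\qquad p_0=\frac{1-b}{1-a}.
$$
This $p_0$ is the constant in [8, (34)].

**$(A_2')$** The matrices $g\equiv B$ and $m_1\equiv M_1$ are constant. If (1) is internally stable, then $p_0>0$ and, for all $v$,
$$
\beta_0'\,p_0\bar V(Bv)+|M_1v|^2\le\gamma^2|v|^2. \tag{7}
$$

In both assumptions, $\bar V$ is the output energy, as it is in the proofs of [8].

**Lemma 3.1.** *Let (1) be internally stable and satisfy $(A_2')$ and $(A_3)$. Then $V=p_0\bar V$ satisfies (3) and (4) with $\beta=\beta_0$.*

*Proof.* By (2) and (6), $h=\bar V-P\bar V\le(1-b)\bar V=(1-a)V$. By (6), the first term of (3) is at most $aV(x)$. These two bounds add up to (3). To obtain (4), replace $v$ by $\beta_0'v$ in (7) and divide by $(\beta_0')^2$. ∎

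The function in Lemma 3.1 need not be convex under $(A_1)$. We replace $(A_1)$ by the property it was meant to guarantee.

**$(A_1^*)$** If (1) is internally stable, then $\bar V$ is convex.

**Theorem 3.1 (Stochastic bounded real lemma).** *Assume $(A_1^*)$, $(A_2')$ and $(A_3)$. Then* (i) *and* (ii) *are equivalent.*

(i) *System (1) is internally stable and has gain $\|\mathcal L\|\le\gamma$.*

(ii) *There are $\beta>1$, $c>0$ and a convex $V:\mathbb R^n\to\mathbb R^+$ satisfying (3), (4) and $V(x)\le c|x|^2$ for all $x$.*

*Proof.* Under (i), the function $p_0\bar V$ of Lemma 3.1 is convex and has a quadratic bound, so (ii) holds. Under (ii), taking $v=0$ in (5) gives $\bar V(x)\le V(x)\le c|x|^2$, and taking $x_0=0$ gives $\|\mathcal L\|\le\gamma$. ∎

**Remark 3.1.** The statement printed in [8] has $(A_1)$ in place of $(A_1^*)$ and omits the bound $V(x)\le c|x|^2$. We used that bound only to deduce internal stability. It can therefore be omitted if internal stability is read as a standing part of $(A_2')$ and $(A_3)$. Example 4.1 disproves the printed statement on either reading.

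**Remark 3.2.** Assumption $(A_1^*)$ holds whenever every $P^kh$ is convex. This is so if $h$ is convex and each $f(\cdot,w)$ is linear, since $P$ then preserves convexity. It is also so if $h$ and all components of each $f(\cdot,w)$ are convex and coordinatewise nondecreasing, since $P$ then preserves that class of functions. Assumption $(A_1)$ covers only $k=0,1$. The gap in [8, Lemma 3.3] is the unproved induction step for its inequality (30).

**Remark 3.3.** Lemma 3.1 does not use $\|\mathcal L\|\le\gamma$. Under the assumptions of Theorem 3.1, the gain bound thus follows from internal stability alone, because $\gamma$ is already constrained by (7). The constancy of $g$ and $m_1$ is also inessential. The same proof works if (7) is replaced by
$$
\beta_0'p_0\,\mathbb E\bar V(g(x,\omega_0)v)+|m_1(x)v|^2\le\gamma^2|v|^2\qquad\text{for all }x,v .
$$

**Remark 3.4.** The state-feedback result [8, Theorem 4.2] is unaffected by the corrections. It is Proposition 3.1 applied to the closed-loop system with $x_0=0$.

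Assumption $(A_1)$ can be retained when the system contracts fast enough, because the first two terms of $\bar V$ then suffice. Finite sums along trajectories are a known source of Lyapunov functions; see [10].

**Theorem 3.2.** *Assume $(A_1)$, $(A_2')$ and $(A_3)$. When (1) is internally stable, assume also that $\kappa:=C_1(1)\le1-a$ and that (7) holds with $p_0$ replaced by*
$$
p_1=\frac{1-b}{1-a-b\kappa}.
$$
*Then statements* (i) *and* (ii) *of Theorem 3.1 are equivalent.*

*Proof.* The implication from (ii) to (i) was proved above without any assumptions, so suppose (i) holds. Since $p_0>0$, we have $b<1$. Hence
$$
1-a-b\kappa\ge(1-a)(1-b)>0,\qquad 1-p_1\kappa=\frac{1-a-\kappa}{1-a-b\kappa}\ge0 .
$$
The function $V=p_1(h+Ph)$ is nonnegative, and it is convex by $(A_1)$. By (2) it equals $p_1(\bar V-P^2\bar V)$, and (6) gives $P^2\bar V\le\kappa P\bar V$. Thus
$$
p_1(\bar V-\kappa P\bar V)\le V\le p_1\bar V .
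$$
The upper bound gives the quadratic bound, and it gives (4) by the rescaling in Lemma 3.1. Together with (2) and (6), the two bounds give
$$
\begin{aligned}
V-\frac1{\beta_0}\mathbb E V(\beta_0f(\cdot,\omega_0))-h
&\ge p_1(\bar V-\kappa P\bar V)-ap_1\bar V-(\bar V-P\bar V)\\
&=(1-p_1\kappa)(P\bar V-b\bar V)\ \ge\ 0 .
\end{aligned}
$$
This is (3). ∎

Note that $p_1\ge p_0$, with equality when $C_2(1)=0$.

## 4. Examples

It is known that stability need not yield a convex Lyapunov function. See [11] for stabilizable switched systems and [12, Section III] for smooth vector fields. The first example shows that this can happen under all the hypotheses of [8]. Both examples are noise-free, so we drop $\omega$ from the notation.

**Example 4.1** *(statement (i) does not imply (ii) under $(A_1)$, $(A_2')$, $(A_3)$).* Write $x=(x^{(1)},x^{(2)})=|x|(\cos\theta,\sin\theta)$ with $0\le\theta<2\pi$. Put
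$$
\rho(x)=\max\{2x^{(1)},\tfrac12|x|\},\qquad
\phi(\theta)=\begin{cases}\frac\pi2+\frac{3\pi}2\sin2\theta,&0\le\theta\le\frac\pi2,\\[2pt] \frac\pi2,&\text{otherwise},\end{cases}
$$
and take
$$
f(x)=\rho(x)\big(\cos\phi(\theta),\sin\phi(\theta)\big),\qquad m(x)=x,\qquad B=(0,1)^T,\qquad M_1=0,\qquad \gamma\ge56 .
$$
The map $f$ is continuous and positively homogeneous of degree one, and $\frac12|x|\le|f(x)|\le2|x|$.

*Assumption $(A_1)$.* The function $\rho$ is convex and nonnegative. Hence $h(x)=|x|^2$ and $h\circ f=\rho^2$ are convex.

*Internal stability.* Since $\frac\pi2\le\phi\le2\pi$, the point $f(x)$ never lies in the open first quadrant. Every point outside that quadrant is mapped to the vertical axis, where $f(0,t)=(0,|t|/2)$. So after two steps the state lies on this axis, and its norm then halves at each step. Consequently
$$
\bar V(x)=|x|^2+|f(x)|^2+\tfrac43|f(f(x))|^2,\qquad \tfrac43|x|^2\le\bar V(x)\le\tfrac{79}3|x|^2. \tag{8}
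$$

*Assumption $(A_3)$.* Homogeneity and (2) give $\bar V(\beta f(x))=\beta^2(\bar V(x)-|x|^2)$. By (8), inequality (6) holds with $C_2(\beta)=\frac14\beta^2$ and $C_1(\beta)=\frac{76}{79}\beta^2$.

*Assumption $(A_2')$.* Take $\beta_0=\frac{39}{38}$. Then $\beta_0'=39$, $a=\frac{78}{79}$ and $p_0=\frac34\cdot79$. Since $\bar V(Bv)=\frac43v^2$, the left side of (7) equals $3081v^2\le56^2v^2$.

*The gain.* Starting from $x_0=0$, the state is $x_k=(0,t_k)$ with $t_{k+1}=\frac12|t_k|+v_k$. Thus $t_{k+1}^2\le\frac12t_k^2+2v_k^2$. Summing gives $\sum_{k\le N}t_k^2\le4\sum_{k<N}v_k^2$ for every $N$. Hence $\|\mathcal L\|\le2\le\gamma$, and (i) holds.

*There is no convex solution.* Suppose a convex $V:\mathbb R^2\to\mathbb R^+$ satisfies (3) and (4) for some $\beta>1$. Then $V(0)=0$, so $V(y)\le V(\beta y)/\beta$ for all $y$. Now (3) gives
$$
V(f(x))+|x|^2\le V(x). \tag{9}
$$
We have $f(1,1)=(2,0)$ and $f(2,0)=(0,4)$. By (9), $V(0,4)\le V(2,0)\le V(1,1)$ and $V(1,1)\ge2$. But $(1,1)=\frac12(2,0)+\frac14(0,4)+\frac14(0,0)$, so convexity gives
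$$
V(1,1)\le\tfrac12V(2,0)+\tfrac14V(0,4)\le\tfrac34V(1,1),
$$
a contradiction.

No growth bound on $V$ was used, so [8, Theorem 3.1] is false. Since $\bar V$ vanishes at $0$ and satisfies (9), it is not convex, and [8, Lemma 3.3] is false as well.

**Example 4.2** *(the quadratic bound is needed to deduce internal stability).* On $\mathbb R^2$, take
$$
f(x)=\tfrac12x,\qquad m(x)=\big(x^{(1)},(x^{(2)})^2\big),\qquad B=(1,0)^T,\qquad M_1=0,\qquad\gamma=3 .
$$
Then $\bar V(x)=\frac43(x^{(1)})^2+\frac{16}{15}(x^{(2)})^4$, so the system is not internally stable.

The functions $h$, $h\circ f$ and $\bar V$ are convex. Inequality (6) holds with $C_2$ and $C_1$ equal to the minimum and the maximum of $\beta^2/4$ and $\beta^4/16$. For $\beta_0=2$ we get $p_0=\frac{15}8$, and (7) reads $5v^2\le9v^2$. Thus all the assumptions hold, even with their internal stability proviso removed.

Nevertheless, the convex function $V=2h$ with $\beta=2$ satisfies (3) with equality. It also satisfies (4), which reads $4v^2\le9v^2$.

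## 5. Conclusions

The bounded real lemma of [8] fails as printed, because convexity of the squared output over one step does not propagate along trajectories. If the undisturbed output energy is assumed convex and the quadratic bound is restored, the lemma holds under $(A_2')$ and $(A_3)$ with its original constants. Its proof then needs only identity (2), a rescaling of the disturbance and one telescoping sum. The original convexity assumption is enough under the additional conditions of Theorem 3.2.
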